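# The Approximation Threshold for Maximizing Nonnegative Weakly Monotonic Submodular Functions Is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Du, Xu and Yang introduced weakly-monotone set functions and the weakly-monotone submodularity ratio $\widehat\gamma$. Their best guarantee for unconstrained maximization, $\widehat\gamma/(1+\widehat\gamma)$, never exceeds the ratio 1/2 available for every nonnegative submodular function. We ask what weak monotonicity itself is worth, and answer in the value oracle model. For nonnegative weakly-monotone submodular functions and every fixed $\epsilon>0$, we give a randomized polynomial-time $(2/3-\epsilon)$-approximation, and prove that $2/3+\epsilon$ requires exponentially many queries. For nonnegative weakly-monotone functions with ratio $\widehat\gamma$, the same algorithm achieves $1-(1+\widehat\gamma)^{-2}-\epsilon$, which is optimal up to an additive $\widehat\gamma^3+\epsilon$. For both classes we also determine the exact threshold for randomized algorithms making $o(n/\log n)$ queries on $n$ elements, and reach it within any fixed $\epsilon$ using $O(\log n)$ queries.

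**Keywords:** Weak monotonicity · Unconstrained maximization · Submodularity ratio · Query complexity

## 1 Introduction

Let $N$ be a ground set of $n$ elements. For $f:2^N\to\mathbb R_{\ge0}$, write $f(e\mid S)=f(S+e)-f(S)$. The function is submodular if $f(e\mid S)\ge f(e\mid T)$ whenever $S\subseteq T\subseteq N-e$, and monotone if no marginal is negative.

Unconstrained maximization of nonnegative submodular functions is well understood. Feige et al. [7] showed that a random set achieves 1/4 and that $1/2+\epsilon$ requires exponentially many queries. The double greedy algorithm of Buchbinder et al. [2] achieves 1/2. Li et al. [11] proved that $1/4+\epsilon$ already requires $\Omega(n/\log n)$ queries, and Ene and Nguyen [6] reached $1/2-\epsilon$ in a constant expected number of query rounds.

Both properties have been relaxed. Das and Kempe [5] and Gong et al. [8] measure the distance from submodularity by a ratio. For continuous $\gamma$-weakly DR-submodular functions on a box, Jadav et al. [10] obtain $\gamma^{3/2}/(1+\gamma^{3/2})-\epsilon$. Mualem and Feldman [12] introduced the monotonicity ratio $m$ and obtained $\max\{m,(2+m)/4\}$ for submodular functions.

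Cui et al. [3] relaxed monotonicity in a different way, motivated by market saturation: once one more store reduces the total income, every further expansion is worse than stopping. They called such functions weakly-monotone, defined a submodularity ratio $\widehat\gamma$ for them, and obtained the guarantee $\widehat\gamma/(2+\widehat\gamma)$. Their journal version [4] improves this to $\widehat\gamma/(1+\widehat\gamma)$, the best published guarantee we know of.

None of these results shows that weak monotonicity helps. The guarantees in [3,4] are at most 1/2, and both $\widehat\gamma$ and $m$ can be arbitrarily small for a weakly-monotone submodular function (Example 1). We therefore ask: *how much easier does a submodular function become when it is weakly-monotone?*

**Our Results.** The ratio $\widehat\gamma$ limits both the failure of diminishing returns and the steepness of the decline after saturation. We give these two roles separate parameters $\gamma$ and $\delta$, defining a class $\mathcal F(\gamma,\delta)$. The weakly-monotone submodular functions form $\mathcal F(1,0)$, and the weakly-monotone functions with $\widehat\gamma\ge\gamma$ form $\mathcal F(\gamma,\gamma)$. Put

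$$\rho(\gamma,\delta)=\frac{(2+\delta)\gamma}{1+(2+\delta)\gamma},\qquad \sigma(\gamma,\delta)=\frac{\gamma}{\gamma+r},$$

where $r\in(0,1]$ solves

$$(1+\delta)\gamma r^2+\delta r=\gamma. \tag{1}$$

For fixed $\gamma$, $\delta$ and $\epsilon$, we prove the following about randomized algorithms.

- The ratio $\rho-\epsilon$ is achievable in polynomial time (Theorem 1). The constant $\rho$ is optimal for $\delta=0$, and within $\gamma^3$ of optimal for $\delta=\gamma$ (Theorem 3).
- The ratio $\sigma-\epsilon$ is achievable with $O(\log n)$ queries (Theorem 2), while $\sigma+\epsilon$ requires $\Omega(n/\log n)$ queries (Theorem 4).

The resulting thresholds are as follows.

| Nonnegative functions | $o(n/\log n)$ queries | Polynomially many queries |
|---|---|---|
| Submodular [2,7,11] | $1/4$ | $1/2$ |
| Weakly-monotone submodular | $1/2$ | $2/3$ |
| $\mathcal F(\gamma,0)$ | $\frac{\gamma}{1+\gamma}$ | $\frac{2\gamma}{1+2\gamma}$ |
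| Weakly-monotone, $\widehat\gamma\ge\gamma$ | $\frac{\gamma(1+\sqrt{5+4\gamma})}{2+\gamma(1+\sqrt{5+4\gamma})}$ | $1-\frac1{(1+\gamma)^2}$, plus at most $\gamma^3$ |

Both guarantees in the last row exceed that of [4] for every $\gamma$. At $\gamma=1$ they are 2/3 and 3/4.

**Organization.** Section 2 gives the definitions and a lemma on chains. Sections 3 and 4 present the algorithms. Section 5 proves the lower bounds, and Sect. 6 states what remains open.

## 2 Preliminaries

As in [3], $f$ is nonnegative, $f(\emptyset)=0$, and a value query takes unit time. We assume $n\ge2$ and write $OPT=\max_S f(S)$. Approximation ratios refer to the expected value of the output.

**Definition 1 (Weakly-monotone [3]).** *The function $f$ is weakly-monotone if sets of different sizes have different values and, whenever $f(e\mid A)<0$ for some $e\notin A$, we have $f(S)<f(A)$ for every $S\supsetneq A$.*

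At a set $S\ne N$, the marginals of the elements outside $S$ are therefore all positive or all negative. We call $S$ *rising* or *falling* accordingly, and regard $N$ as falling.

**Definition 2.** *For $0<\gamma\le1$ and $0\le\delta\le1$, the class $\mathcal F(\gamma,\delta)$ consists of the weakly-monotone functions such that, for all $S\subseteq T\subseteq N-e$:*

- (A) *if $f(e\mid S)>0$, then $f(e\mid S)\ge\gamma f(e\mid T)$;*
- (B) *if $f(e\mid S)<0$, then $f(e\mid T)\le\gamma f(e\mid S)$;*
- (C) *if $f(e\mid S)>0$, then $f(e\mid S)\ge-\delta f(e\mid T)$.*

The class shrinks as either parameter grows. The ratio $\widehat\gamma$ of [3] is the largest $\gamma$ with $f\in\mathcal F(\gamma,\gamma)$.

*Example 1.* Let $n\ge3$, $f(S)=|S|$ for $S\ne N$, and $f(N)=1/2$. This function is weakly-monotone and submodular, but $\widehat\gamma=1/(n-3/2)$. Thus submodularity does not imply $\widehat\gamma=1$, contrary to Lemma 1(b) of [3]. The monotonicity ratio $\min_{\emptyset\ne S\subseteq T}f(T)/f(S)$ is $1/(2n-2)$.

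From now on $f\in\mathcal F(\gamma,\delta)$ and $c=1+\delta$. By (B), supersets of falling sets are falling, so subsets of rising sets are rising. Along a maximal chain from $\emptyset$ to $N$, the function increases up to the first falling set and decreases afterwards. We call that set the *peak* of the chain.

**Lemma 1.** *Let $Z$ be the peak of a maximal chain through a rising set $R$. For every $O\subseteq N$,*

$$c\,(f(O)-f(Z))\le f(O)-f(R\cap O).$$

*Proof.* Write $Z=R'+z$, where $R'\supseteq R$ is the last rising set of the chain. Starting from $R'\cap O$, add the elements of $R'\setminus O$ one at a time, and then add $z$. Every step $S\to S+e$ starts at a rising set, and

$$f(e\mid S)\ge\delta\,[f(S\cup O)-f((S+e)\cup O)].$$

This is (C) if $e\notin O$, and the right side is zero otherwise. Summing gives

$$f(Z)-f(R'\cap O)\ge\delta\,[f(O)-f(Z\cup O)].$$

The lemma follows from $f(R'\cap O)\ge f(R\cap O)$ and $f(Z\cup O)\le f(Z)$. ∎

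## 3 The Biased-Greedy Algorithm

Like double greedy [2], the algorithm maintains sets $X\subseteq Y$, and each iteration adds an element to $X$ or removes it from $Y$. The usual analysis pays for both wrong additions and wrong removals. We show that, over a stretch of similar elements, weak monotonicity lets us pay only the larger of the two totals.

To keep both totals small we use Blackwell's approachability idea [1] with exponential weights; see also the game-theoretic analysis of double greedy in [13]. The right probability of adding an element depends on the unknown optimum. However, it needs only $O(\log n)$ updates, so we can guess it.

Fix $\epsilon\in(0,1/2]$. Let $\langle x\rangle=0$ for $x\le0$. For $x>0$, let $\langle x\rangle$ be $x$ rounded up to an integer power of $1+\epsilon$.

**Algorithm 1. Biased-Greedy**

```
Input: value oracle f, parameters ε and η > 0
X ← ∅, Y ← N, and a_e ← ∞, b_e ← ∞ for all e
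while X ≠ Y do
    for every e in Y \ X do
        a_e ← min{a_e, ⟨f(e | X)⟩}
        b_e ← min{b_e, ⟨−f(e | Y − e)⟩}
    choose e in Y \ X with lexicographically largest (a_e, b_e)
    (a, b) ← (a_e, b_e)
    if a ≥ 9b then X ← X + e
    else if b ≥ 9a then Y ← Y − e
    else
        if (a, b) was not the pair of the previous iteration,
           or the current π has been used ⌈η/a⌉ times, then
            draw a new π uniformly from [0, 1]
        with probability π set X ← X + e, otherwise Y ← Y − e
return Z = X
```

A run makes $O(n^2)$ queries. By (A) and (B), the labels of each undecided element satisfy

$$-b_e\le\gamma f(e\mid S)\le a_e\qquad\text{for all }X\subseteq S\subseteq Y-e. \tag{2}$$

In particular, they are not both zero. Hence an addition has $a>0$ and raises $f(X)$ by at least $a/(1+\epsilon)$. A removal has $b>0$ and raises $f(Y)$ by at least $b/(1+\epsilon)$, so $Y$ is always falling.

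Give an addition the *credit* $ca$ and a removal the credit $b$. The total credit $G$ satisfies

$$G\le(1+\epsilon)(1+c)f(Z)\le5\,OPT. \tag{3}$$

Let $V(X,Y)=\max\{f(S):X\subseteq S\subseteq Y\}$. The *loss* of a sequence of decisions is $\gamma$ times the resulting decrease of $V$. The total loss is $\gamma(OPT-f(Z))$. We aim to bound it by about $\theta G$, where $\theta=(1+c)^{-2}\in[1/9,1/4]$.

By (2), one addition loses at most $b$ and one removal loses at most $a$. So an iteration with $a\ge9b$ or $b\ge9a$ loses at most $\theta$ times its credit.

We group the other iterations into *phases*, which are maximal sequences of consecutive iterations with the same pair $(a,b)$. Labels never increase, so each pair has at most one phase. At the first iteration of a phase, every undecided element has $a_e\le a$. Moreover, every element decided in the phase already has labels $(a,b)$, since its labels are at least $(a,b)$ coordinatewise and at most $(a,b)$ lexicographically. For a given phase, put

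$$u=a/c,\qquad w=\min\{u,b\}.$$

**Lemma 2.** *Suppose a phase starts at $(X,Y)$, adds the set $P$ and removes the set $Q$. If $O$ attains $V(X,Y)$, then the phase loses at most*

$$\max\{u|Q\cap O|,\ w|P\setminus O|\}+9a.$$

*Proof.* The last iteration loses at most $\max\{a,b\}\le9a$. Omit its element from $P$ and $Q$. Then $X\cup P$ is rising, because $a>0$ in the last iteration, and $Y\setminus Q$ is falling. Let $k_P=|P\setminus O|$ and $k_Q=|Q\cap O|$. We bound the remaining loss in two ways.

First consider $H=(O\cup P)\setminus Q$. If $H$ is falling, then (2) gives

$$f(H)\ge f(O\cup P)\ge f(O)-bk_P/\gamma.$$

If $H$ is rising, take the peak of a maximal chain through $H$ and $Y\setminus Q$. It lies between $X\cup P$ and $Y\setminus Q$. By Lemma 1 and (2), the loss is at most $\gamma(f(O)-f(O\setminus Q))/c\le uk_Q$. In either case,

$$\text{loss}\le\max\{uk_Q,\ bk_P\}. \tag{4}$$

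For the second bound, reorder the decisions. Adding $P\cap O$ and removing $Q\setminus O$ loses nothing. Perform the other decisions in $\max\{k_P,k_Q\}$ rounds, each adding at most one element $s$ and removing at most one element $o$. An absent $s$ or $o$ is simply omitted below.

Let a round start at $(X',Y')$, and let $O'$ attain $V(X',Y')$. Since $X'$ is rising and $X'\ne Y'$, we have $O'\ne X'$. Put $e=o$ if $o\in O'$, and otherwise take any $e\in O'\setminus X'$. By optimality $f(e\mid O'-e)>0$, so $O'-e$ is rising. Take a maximal chain through

$$O'-e\ \subseteq\ (O'-e)\cup\{s\}\ \subseteq\ Y'-o.$$

The last of these sets is falling, so the peak lies between $X'+s$ and $Y'-o$. By Lemma 1 and (2), the round loses at most $\gamma f(e\mid O'-e)/c\le u$. Therefore

$$\text{loss}\le\max\{uk_Q,\ uk_P\}. \tag{5}$$

Use (4) if $b\le u$, and (5) otherwise. ∎

The next lemma shows that any fixed weighting of the two totals can be charged to the credit.

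**Lemma 3.** *In each phase, for every $\mu\in[0,1]$ there is $\pi^*\in[0,1]$ such that*

$$\mu u(1-\pi^*)=(1-\mu)w\pi^*\le\theta\,[ca\pi^*+b(1-\pi^*)].$$

*Proof.* Take $\pi^*=\mu u/(\mu u+(1-\mu)w)$, which gives the equality. Let $\tau=u/w\ge1$. Since $ca=c^2u$ and $b\ge w$, it suffices to prove

$$c^2\tau\mu+(1-\mu)/\tau\ge(1+c)^2\mu(1-\mu).$$

The left side equals

$$\big[c^2\tau\mu^2+(1-\mu)^2/\tau\big]+(c^2\tau+1/\tau)\,\mu(1-\mu).$$

The bracket is at least $2c\mu(1-\mu)$. Also $c^2\tau+1/\tau\ge c^2+1$, because $c,\tau\ge1$. ∎

**Lemma 4.** *Let $L=\lceil\epsilon^{-2}\ln(n/\epsilon)\rceil$, and suppose $\epsilon^2OPT/(2L)\le\eta\le\epsilon^2OPT/L$. With probability at least $(\epsilon^2/2)^{O(L/\epsilon^2)}$, Algorithm 1 returns a set with $f(Z)\ge(\rho(\gamma,\delta)-O(\epsilon))OPT$. The implied constants are absolute.*

*Proof.* The phases with $a\le\epsilon\,OPT/n$ lose at most $9\epsilon\,OPT$ in total. Call any other phase *heavy* if $a>\eta$ and *light* otherwise. There are $O(L)$ light phases, since their pairs consist of powers of $1+\epsilon$ with $\epsilon\,OPT/n<a\le OPT$ and $a/9<b<9a$.

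An *epoch* consists of the iterations that share one draw of $\pi$. A complete epoch has $\lceil\eta/a\rceil$ iterations and earns credit at least $\eta/9$. All heavy epochs are complete, and each light phase has at most one incomplete epoch. By (3), every run has at most $K$ heavy and light epochs, where

$$K=O(OPT/\eta+L)=O(L/\epsilon^2),\qquad K\eta=O(OPT).$$

We define *good* epochs so that each of these epochs is good with probability at least $\epsilon^2/2$, conditioned on the history before it.

A heavy epoch is a single iteration. It is good if its decision agrees with a fixed set attaining the current $V(X,Y)$. This has probability 1/2 and causes no loss.

For a light phase, fix $O$ at its start as in Lemma 2. Let $P$, $Q$ and $g$ be the additions, removals and credit accumulated so far in the phase. Define

$$z_1=u|Q\cap O|-\theta g,\qquad z_2=w|P\setminus O|-\theta g,$$

$$\Psi(z)=\frac\eta\epsilon\ln\big(\exp(\epsilon z_1/\eta)+\exp(\epsilon z_2/\eta)\big).$$

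Let $(\mu,1-\mu)$ be the gradient of $\Psi$ at the start of an epoch, and let $\Delta$ be the change of $z$ during the epoch. Call the epoch good if

$$D:=\mu\Delta_1+(1-\mu)\Delta_2\le24\epsilon\eta.$$

The epoch has at most $2\eta/a$ iterations, each changing either coordinate by at most $3a$. Hence $|\Delta_1|,|\Delta_2|\le6\eta$.

In each iteration, the element $e$ is chosen before its coin is tossed. The conditional expected contribution to $D$ is

$$-\theta[ca\pi+b(1-\pi)]+\begin{cases}\mu u(1-\pi),&e\in O,\\(1-\mu)w\pi,&e\notin O.\end{cases}$$

This is affine in $\pi$ with slope at most $6a$ in absolute value. In both cases it is nonpositive at the point $\pi^*$ of Lemma 3. With probability at least $\epsilon$ we draw $|\pi-\pi^*|\le\epsilon$, and then $\mathbb E[D\mid\pi]\le12\epsilon\eta$. For such $\pi$, Markov's inequality applied to $D+6\eta\ge0$ shows that the epoch is good with probability at least

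$$1-\frac{6+12\epsilon}{6+24\epsilon}\ge\frac\epsilon2.$$

Consequently, all heavy and light epochs are good with probability at least $(\epsilon^2/2)^K$. Assume this event.

The second derivative of $\Psi$ in direction $\Delta$ is at most $(\epsilon/\eta)\max_i\Delta_i^2\le36\epsilon\eta$. So a good epoch raises $\Psi$ by at most $D+18\epsilon\eta\le42\epsilon\eta$. Also $\Psi(0)\le\eta/\epsilon$ and $\Psi(z)\ge\max\{z_1,z_2\}$. By Lemma 2, a light phase with $k$ epochs and credit $g$ loses at most

$$\theta g+\eta/\epsilon+42\epsilon\eta k+9\eta.$$

Summing all losses and using (3), we obtain

$$\gamma(OPT-f(Z))\le\theta G+O(L\eta/\epsilon+\epsilon K\eta+\epsilon\,OPT)\le\frac{f(Z)}{2+\delta}+O(\epsilon)OPT.$$

Rearranging proves the lemma. ∎

**Theorem 1.** *For fixed $\gamma$, $\delta$ and $\epsilon>0$, there is a randomized polynomial-time $(\rho(\gamma,\delta)-\epsilon)$-approximation on $\mathcal F(\gamma,\delta)$. In particular, the ratio is $2/3-\epsilon$ on $\mathcal F(1,0)$ and $1-(1+\gamma)^{-2}-\epsilon$ on $\mathcal F(\gamma,\gamma)$.*

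*Proof.* Let $M=\max_e f(\{e\})$. By (A), $M\le OPT\le nM/\gamma$. So one of the values $\eta=2^i\epsilon^2M/L$, for integers $0\le i\le\log_2(n/\gamma)$, satisfies the hypothesis of Lemma 4. For each value, run Algorithm 1 independently $(n/\epsilon)^{O(\epsilon^{-4}\log(1/\epsilon))}$ times. With probability at least $1-\epsilon$, the best output satisfies the bound of Lemma 4. Return it, and rescale $\epsilon$ by an absolute constant. ∎

## 4 The Random-Chain Algorithm

A proper prefix of an ordering of $N$ is rising exactly when the next prefix has a larger value. The peak of a chain can therefore be found with $O(\log n)$ queries.

**Algorithm 2. Random-Chain**

```
Input: value oracle f
order N uniformly at random
find the first falling prefix Z by binary search
return Z
```

We generate the order by giving the elements independent uniform times in $[0,1]$. Let $R_x$ contain the elements with time at most $x$. Let $O$ be an optimal set, and put $t=r/(1+r)$, with $r$ as in (1). The following estimates adapt the sampling bounds of [7].

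**Lemma 5.**

$$\mathbb E f(R_t\cap O)\ge\frac{\gamma r}{1+\gamma r}OPT,\qquad \mathbb E f(R_t\cup O)\ge\frac{\gamma}{\gamma+r}OPT.$$

*Proof.* By optimality, $O$ is falling and its proper subsets are rising. For $\phi(x)=\mathbb E f(R_x\cap O)$ we have

$$\phi'(x)=\sum_{e\in O}\mathbb E f(e\mid(R_x\cap O)-e).$$

Thus (A) gives $\phi'(x)\ge\gamma\phi'(y)$ for $x\le y$. Averaging over $x\in[0,t]$ and $y\in[t,1]$ yields $\phi(t)\ge\gamma r(OPT-\phi(t))$.

Similarly, for $\psi(x)=\mathbb E f(R_x\cup O)$, condition (B) gives $-\psi'(y)\ge-\gamma\psi'(x)$. Averaging and using $\psi(1)\ge0$ yields $r\psi(t)\ge\gamma(OPT-\psi(t))$. ∎

**Theorem 2.** *For $\epsilon\in(0,1/2]$, there is a randomized $(\sigma(\gamma,\delta)-\epsilon)$-approximation on $\mathcal F(\gamma,\delta)$ using $O(\epsilon^{-2}\log(1/\epsilon)\log n)$ queries.*

*Proof.* The variables $f(R_t\cap O)$ and $f(R_t\cup O)$ lie in $[0,OPT]$. Each is therefore at least its mean minus $\epsilon\,OPT$ with probability at least $\epsilon$. They are independent, since they depend on the times of disjoint sets of elements. So both events hold with probability at least $\epsilon^2$. Assume they do.

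If $R_t$ is falling, then $Z\subseteq R_t$, and $f(Z)\ge f(R_t\cup O)\ge(\sigma-\epsilon)OPT$. If $R_t$ is rising, Lemma 1 gives

$$cf(Z)\ge\Big(\delta+\frac{\gamma r}{1+\gamma r}-\epsilon\Big)OPT=(c\sigma-\epsilon)OPT,$$

where the equality is equivalent to (1). Hence the best of $\lceil\epsilon^{-2}\ln(1/\epsilon)\rceil$ runs has expected value at least $(\sigma-2\epsilon)OPT$. Rescale $\epsilon$. ∎

## 5 Lower Bounds

Our hard functions depend on how many elements of a set lie inside and outside a hidden set. We first describe them continuously.

Fix $p\in(0,1)$ and $q=1-p$. In the rectangle $[0,p]\times[0,q]$, call the line $x+y=p$ the *ridge* and the segment from $(0,0)$ to $(p,q)$ the *diagonal*. They meet at $(p^2,pq)$.

A *profile* is a nonnegative Lipschitz function $F$ on this rectangle, with $F(0,0)=0$, whose right partial derivatives exist off the ridge and behave as follows. Each partial derivative $\partial F$ is nonnegative below the ridge and nonpositive above it. For points $z\le z'$ off the ridge,

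$$\begin{aligned}
\partial F(z)&\ge\gamma\,\partial F(z')&&\text{if both are below},\\
\partial F(z')&\le\gamma\,\partial F(z)&&\text{if both are above},\\
\partial F(z)&\ge-\delta\,\partial F(z')&&\text{if $z$ is below and $z'$ is above}.
\end{aligned} \tag{6}$$

Part (i) of the next lemma is an information-counting argument in the spirit of [11]. Part (ii) is the hidden-partition argument of [7,14].

**Lemma 6.** *Let $F$ be a profile with rational $p$ and $F(p,0)>0$, and put $\beta=F(p^2,pq)/F(p,0)$. For each $\epsilon>0$ there is $\kappa>0$ such that, for all large $n$ with $pn$ integral:*

*(i) no algorithm with at most $\kappa n/\ln n$ queries achieves $\beta+\epsilon$ on $\mathcal F(\gamma,\delta)$;*

*(ii) if $F$ depends only on $x+y$ near the diagonal, the same holds for $\exp(\kappa n)$ queries.*

*Proof.* Let $k=pn$. Put $h(j)=j$ for $j\le k$ and $h(j)=k-(j-k)/n$ for $j\ge k$. For a $k$-element set $O$ and $\xi>0$, define

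$$f_O(S)=F\big(|S\cap O|/n,\ |S\setminus O|/n\big)+\xi h(|S|).$$

A marginal of the first term is the integral of a partial derivative along a segment on one side of the ridge. So these marginals satisfy the inequalities (6), as do the marginals $1$ and $-1/n$ of $h$. Consequently, $f_O$ satisfies (A)–(C), with positive marginals for $|S|<k$ and negative marginals for $|S|\ge k$.

Since $h$ is injective on $\{0,\ldots,n\}$, all but finitely many $\xi$ give different values to sets of different sizes. Fix such a $\xi\le n^{-2}$, independently of $O$. Then $f_O\in\mathcal F(\gamma,\delta)$. Its optimum does not depend on $O$ and is at least $F(p,0)$.

Choose $O$ uniformly and fix the algorithm's coins. Call $S$ *balanced* if $\big||S\cap O|-p|S|\big|\le\nu n$, for a small constant $\nu>0$. By Hoeffding's inequality for sampling without replacement [9], a fixed set is unbalanced with probability at most $2\exp(-2\nu^2n)$. The maximum of $F$ on the diagonal is $F(p^2,pq)$, so a balanced set has value at most $F(p^2,pq)+O(\nu)+1/n$. It suffices to show that the output is balanced with probability $1-o(1)$. Take $\kappa=\nu^2/2$.

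For (i), each query has at most $n+1$ possible answers. So there are at most $\exp(2\kappa n)$ possible outputs, and a union bound shows that all are balanced with probability $1-o(1)$.

For (ii), choose $\nu$ so small that the value of a balanced set depends only on its size. Follow the computation in which every query receives that value. This path does not depend on $O$. With probability $1-o(1)$, all its queries and its output are balanced, in which case it is the actual computation. ∎

**Theorem 3.** *Fix $\gamma\in(0,1]$ and $\epsilon>0$. For infinitely many $n$, a randomized algorithm needs $\exp(\Omega(n))$ queries to achieve*

*(a) $\frac{2\gamma}{1+2\gamma}+\epsilon$ on $\mathcal F(\gamma,0)$, and in particular $2/3+\epsilon$ on weakly-monotone submodular functions;*

*(b) $\frac{\gamma(2-\gamma)}{1+\gamma-\gamma^2}+\epsilon$ on $\mathcal F(\gamma,\gamma)$.*

*Proof.* Let $\lambda>0$ be small.

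(a) Take $p=1/2$ and rescale the rectangle to $[0,1]^2$, which does not affect (6). With $x_+=\max\{x,0\}$, put $s=|1-x-y|$ and $v=(x-y-\lambda)_+$. Define

$$F_0=2+(v-2s)\sqrt{s+v},\qquad B=(v-s)_+^{3/2},\qquad F=F_0+(1/\gamma-1)B.$$

These functions are continuous everywhere and continuously differentiable off the ridge. Below the ridge,

$$\partial_xF_0=3\sqrt{s+v},\qquad \partial_yF_0=\frac{3s}{\sqrt{s+v}}.$$

Both derivatives are bounded, nonnegative and nonincreasing in each variable. Where $v=0$, both equal $3\sqrt s$, so this is clear. Where $v>0$, we have $s+v=1-2y-\lambda$, and the only case needing a calculation is

$$\partial_y\partial_yF_0=-3v(s+v)^{-3/2}\le0.$$

Below the ridge we also have $B=(2x-1-\lambda)_+^{3/2}$. Hence $\partial_yB=0$ and $0\le\partial_xB=3\sqrt{(v-s)_+}\le\partial_xF_0$. It follows that $\partial F_0\le\partial F\le\partial F_0/\gamma$ in each coordinate, which proves the first line of (6).

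The map $(x,y)\mapsto(1-y,1-x)$ preserves $F$, reverses the order and exchanges the two sides of the ridge. This gives the signs above the ridge and the second line of (6). The third line is automatic for $\delta=0$. Since $F(0,0)=F(1,1)=0$, the signs also give $F\ge0$.

Thus $F$ is a profile, and it depends only on $x+y$ when $|x-y|\le\lambda$. Its ratio is

$$\beta=\frac{F(1/2,1/2)}{F(1,0)}=\frac{2}{2+(1-\lambda)^{3/2}/\gamma},$$

which tends to $2\gamma/(1+2\gamma)$ as $\lambda\to0$. Apply Lemma 6(ii).

(b) By slightly increasing $\gamma$ if necessary, we may assume it is rational. Let $d=1+\gamma-\gamma^2\in[1,1/\gamma]$ and $p=1/(1+d)$. Put $F_0=\min\{d(x+y),\,1-x-y\}$.

Let $H$ be the continuous function with $H(p^2,pq)=q-\lambda$ whose gradient is $(d/\gamma,1)$ below the ridge and $(-\gamma,-1/\gamma)$ above it. The two pieces agree along the ridge because $d/\gamma-1=1/\gamma-\gamma$. Set $F=\max\{F_0,H\}$.

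Below the ridge, $\partial_xF\in\{d,d/\gamma\}$ and $\partial_yF\in\{d,1\}$. Above it, $\partial_xF\in\{-1,-\gamma\}$ and $\partial_yF\in\{-1,-1/\gamma\}$. So (6) holds with $\delta=\gamma$.

Parametrize the diagonal by $x+y$. Below the ridge, $H$ has slope $q(1+\gamma)/\gamma\ge q(1+\gamma)(2-\gamma)=d$. Above the ridge, its slope is $-(p\gamma+q/\gamma)\le-1$, since $q\ge p$. Hence $H\le F_0-\lambda$ on the diagonal, and $F=F_0$ near it. In particular, $F$ is a profile with $F(p^2,pq)=q$. Finally,

$$\beta\le\frac{q}{H(p,0)}=\frac{q}{q-\lambda+pq(1/\gamma-\gamma)}\ \longrightarrow\ \frac{\gamma(2-\gamma)}{1+\gamma-\gamma^2}\qquad(\lambda\to0).$$

Apply Lemma 6(ii) again. ∎

The bound in (a) equals $\rho(\gamma,0)$. The bound in (b) exceeds $\rho(\gamma,\gamma)$ by $\gamma^3/[(1+\gamma)^2(1+\gamma-\gamma^2)]\le\gamma^3$.

**Theorem 4.** *Fix $\gamma$, $\delta$ and $\epsilon>0$. For infinitely many $n$, a randomized algorithm needs $\Omega(n/\log n)$ queries to achieve $\sigma(\gamma,\delta)+\epsilon$ on $\mathcal F(\gamma,\delta)$.*

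*Proof.* We may assume that $r$ is rational. Indeed, $r=1/2$ at $\gamma=\delta=1$. Elsewhere, $r$ can be made rational by slightly increasing $\delta$, or by slightly increasing $\gamma$ if $\delta=1$. This shrinks the class and changes $\sigma$ arbitrarily little.

Take $p=r/(1+r)\le1/2$. Let $W$ be the continuous function on $[0,q]$ with $W(q)=0$, slope $-1/\gamma$ on $[0,pq]$, and slope $-1$ on $[pq,q]$. Define

$$F(x,y)=\begin{cases}(1+\delta)W(p-x)-\delta W(y),&x+y\le p,\\ W(y),&x+y\ge p.\end{cases}$$

Below the ridge, $\partial_xF\in\{c,c/\gamma\}$ and $\partial_yF=\delta|W'(y)|$. Above it, $\partial_xF=0$ and $\partial_yF=-|W'(y)|$. Since $|W'|$ is nonincreasing with values in $\{1,1/\gamma\}$, the inequalities (6) hold. By (1),

$$F(0,0)=(1+\delta)(q-p)-\delta(q^2+pq/\gamma)=q^2\big[1-(1+\delta)r^2-\delta r/\gamma\big]=0.$$

Also $F(p,q)=0$, so the signs of the derivatives give $F\ge0$. Thus $F$ is a profile, with

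$$\beta=\frac{W(pq)}{W(0)}=\frac{q^2}{q^2+pq/\gamma}=\sigma(\gamma,\delta).$$

Lemma 6(i) completes the proof. ∎

## 6 Discussion

Weak monotonicity raises the two oracle thresholds of unconstrained nonnegative submodular maximization from 1/4 and 1/2 to exactly 1/2 and 2/3. For the class defined by $\widehat\gamma$, we have determined the threshold for $o(n/\log n)$ queries exactly, but a gap remains for polynomially many queries. The gap is small for small $\widehat\gamma$, while Theorem 3(b) gives no information at $\widehat\gamma=1$.

The exponent of the running time in Theorem 1 depends on $\epsilon$. We do not know whether $2/3-\epsilon$ is achievable in time polynomial in both $n$ and $1/\epsilon$.
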